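\documentclass[aps,prl,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,braket}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\fth}{f_{\text{th}}}
\newcommand{\fthn}{f_{\text{th},n}}
\newcommand{\tmax}{t_{\text{max}}}

\begin{document}

\title{A short proof of the noise thresholds and depth bound for shallow classical shadows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A shallow random circuit can lower the sample complexity of classical shadows, but each of its layers adds noise. Rozon, Bao and Agarwal found that i) single-site noise enters the shadow norm through one damping parameter $f$; ii) local twirling is optimal for all operators below a threshold $\fth$; iii) each R\'enyi entropy has a threshold of its own; and iv) for $f<1$ the optimal depth is bounded independently of the operator. We give a short proof of these results. Schur's lemma gives the first and a character sum gives the third. The other two follow from an elementary lower bound on the shadow norm, valid at every depth, together with one $2\times2$ matrix estimate. This bound replaces the numerical and heuristic steps of the original argument and gives a depth bound in closed form. Three examples show that the qualifications in our statements are needed.
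\end{abstract}
\maketitle

\paragraph{\textbf{Introduction.}}
Classical shadows predict many properties of a quantum state from measurements in randomly rotated bases~\cite{HKP}. Their cost depends on how the rotation is chosen. For Pauli operators with long contiguous support, a brickwork circuit of small depth does far better than either single-site or global twirling~\cite{Akhtar,Bertoni}, because the gates thin out the support before they have time to spread it~\cite{Ippoliti}.

Rozon, Bao and Agarwal~\cite{RBA} asked how much of this gain survives noise between the layers, and reached the four conclusions listed in the abstract. Their formula for the shadow norm comes from Pauli expansions, a count of Clifford trajectories and a Haar integral over Kraus operators. Their R\'enyi norms come from an explicit expansion of the cyclic shift and two calculations of matrix powers. The thresholds are found by comparing depths $0$ and $1$. Larger depths are treated by matrix product state (MPS) simulation of one operator, which is argued on physical grounds to be the extreme case.

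In this letter we shorten the exact calculations and prove statements that cover all depths. Averaging the circuit from the measurement outwards removes the trajectory and Kraus calculations. The R\'enyi norm is a convolution on the Pauli group, so a Fourier transform evaluates it. For large depths, we compare a given Pauli operator with a \emph{uniformly random} one on the same region. The random operator is easy to follow, since gates and noise both turn it into a positive combination of uniformly random operators on other regions.

The tools have a history. Schur's lemma is the basis of robust shadow estimation~\cite{Chen} (see also Ref.~\cite{Koh}), and the Pauli twirl that we use for non-unital noise is randomized compiling~\cite{Wallman}. Hu \emph{et al.}~\cite{HuRobust} and Yu, He and Wu~\cite{Yu} use twirling to obtain noisy shallow-shadow eigenvalues, and our proof of (i) is a compact form of that idea. Reference~\cite{HuRobust} optimizes the depth in an upper bound on the norm. Kannan, Putterman and Cotler~\cite{Kannan} prove a lower bound for noisy brickwork shadows, in order to separate them from an error-corrected protocol. The recursion obeyed by our random operator is the domain-wall rule for purities~\cite{Nahum,Li}, and comparisons of that rule with independent sites appear in Refs.~\cite{Deshpande,RCS}. What we add is to combine such a comparison with monotonicity in the support and the Cauchy--Schwarz inequality. The resulting bound is strong enough to reach the exact threshold.

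\paragraph{\textbf{The noisy protocol and its shadow norm.}}
Consider an even number $L\ge4$ of qudits of dimension $q\ge2$ on a ring. The twirling unitary is $U=U_0'U_t\cdots U_1U_0$. The layers $U_0,U_0'$ consist of single-qudit gates. The layers $U_1,\dots,U_t$ consist of two-qudit gates and alternate between the two pairings of neighbors; we call the pairs \emph{bricks}. All gates are drawn independently from unitary $2$-designs. Pauli operators are tensor products of powers of the shift and clock matrices, with one representative taken for each class modulo phase. The law of $U_0$ is invariant under multiplication by them.

For $t\ge1$, a channel $\varepsilon$ acts on every site after each of $U_0,\dots,U_t$. Local twirling, $t=0$, is noiseless, as in Ref.~\cite{RBA}. Define
\begin{equation}
f=\frac1{q^2-1}\sum_{P\ne I}f_P,\qquad f_P=\frac1q\Tr[P^\dagger\varepsilon(P)],
\end{equation}
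where $P$ runs over single-site Pauli operators, and assume $0<f\le1$. If $\varepsilon$ is not unital, we also ask that the gate ensembles be $3$-designs, or that they be invariant under left and right multiplication by Pauli operators. Clifford and Haar gates qualify. The variance calculation of Ref.~\cite{RBA} uses unitality implicitly, and its outcome can fail without some such condition (Appendix~\ref{app:ex}).

An outcome $b$ gives the snapshot $\sigma=U^\dagger\ket b\!\bra bU$, and the shadow channel is $\mathcal M(\rho)=\E\,\sigma$. An operator $O$ on $n$ copies is estimated from $n$ independent runs by $\hat o=\Tr[O\bigotimes_j\mathcal M^{-1}(\sigma_j)]$. We write $\|O\|_t^2$ for $\E|\hat o|^2$ at depth $t$ with maximally mixed input. For $n=1$ this is the state-averaged shadow norm of Refs.~\cite{HuChoiYou,Bu}. It is the quantity computed in Eq.~(5) of Ref.~\cite{RBA}, apart from a subtracted squared mean that does not depend on $t$. For a Pauli operator it equals the second moment in every state. For a general operator it does not (Appendix~\ref{app:ex}).

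\paragraph{\textbf{Reduction to one noise parameter.}}
The support of a Pauli operator follows a Markov chain $w_0,w_1,\dots$~\cite{Ippoliti}. Each brick of layer $j$ that meets $w_{j-1}$ independently contributes to $w_j$ its left site, its right site, or both, with probabilities $a$, $a$, $1-2a$, where $a=1/(q^2+1)$. These are the support probabilities of a uniformly random non-identity Pauli operator on two sites. Other bricks contribute nothing. Set $\beta_0(w;f)=(q+1)^{-|w|}$ and, for $t\ge1$,
\begin{equation}\label{eq:beta}
\beta_t(w;f)=\E\big[f^{|w_0|+\dots+|w_t|}\,(q+1)^{-|w_t|}\;\big|\;w_0=w\big].
\end{equation}

\medskip\noindent\textbf{(i)} \emph{If $P$ is a Pauli operator with support $w$, then $\mathcal M(P)=\beta_t(w;f)P$. In every state the estimator of $P$ has second moment}
\begin{equation}\label{eq:N}
N_t(P)=\frac{\beta_t(w;1)}{\beta_t(w;f)^2}.
\end{equation}
\emph{For $O=\sum c_{P_1\dots P_n}P_1\otimes\dots\otimes P_n$,}
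\begin{equation}\label{eq:O}
\|O\|_t^2=\sum|c_{P_1\dots P_n}|^2\prod_{j=1}^nN_t(P_j).
\end{equation}
\emph{In particular, $\varepsilon$ can be replaced by the depolarizing channel with parameter $f$.}
\medskip

The proof is in Appendix~\ref{app:norm}. By Eq.~\eqref{eq:O}, an inequality between two depths that holds for all Pauli operators holds for all operators, on any number of copies.

\paragraph{\textbf{Thresholds $\fth$ and $\fthn$.}}
Let $P$ have weight $k$ and meet $m$ bricks of the first layer, so that $k\le2m$. At depth one these bricks are independent, and
\begin{equation}\label{eq:y}
\beta_1(w;f)=f^k\,y(f)^m,\qquad
y(f)=\frac{2af}{q+1}+\frac{(1-2a)f^2}{(q+1)^2}=\frac{f\,[2+(q-1)f]}{(q+1)(q^2+1)}.
\end{equation}
Therefore
\begin{equation}\label{eq:N01}
N_0(P)=(q+1)^k,\qquad N_1(P)=f^{-2k}\kappa^{2m},\qquad
\kappa=\frac{(q+1)\sqrt{q^2+1}}{f\,[2+(q-1)f]}.
\end{equation}
Our main tool, proved in Appendix~\ref{app:lower}, is a bound of the same form for every $t\ge1$:
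\begin{equation}\label{eq:key}
N_t(P)\ \ge\ f^{-2k}\,x_t^{-2m},\qquad x_t=\frac{1+(q-1)f^{2t}}{q^2}.
\end{equation}
Let $\fth$ be the point at which $\kappa=(q+1)f^2$. It is the unique root in $(0,1)$ of
\begin{equation}\label{eq:fth}
f^6\,[2+(q-1)f]^2=q^2+1 .
\end{equation}

\medskip\noindent\textbf{(ii)} \emph{We have $\|O\|_t\ge\|O\|_0$ for all operators $O$ and all depths $t$ if and only if $f\le\fth$.}
\medskip

This is deduced in Appendix~\ref{app:th}. We turn to the $n^{\text{th}}$ R\'enyi entropy, $n\ge2$, of a region $A$ made of first-layer bricks. It is obtained from $\Tr\rho_A^n=\Tr(S\rho^{\otimes n})$, where $S$ shifts the $n$ copies of $A$ cyclically. Let $u$ and $v$ each run through the list of $q^2$ numbers $(q^2-1,-1,\dots,-1)$, and put $z_{uv}=(1+u/f^2)(1+v/f^2)-1$.

\medskip\noindent\textbf{(iii)} \emph{We have $\|S\|_0^2=r_0^{|A|}$ and $\|S\|_1^2=r_1^{|A|/2}$, where}
\begin{equation}\label{eq:r}
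r_0=\sum_u\Big(\frac{1+(q+1)u}{q^2}\Big)^n,\qquad
r_1=\sum_{u,v}\Big(\frac{1+\kappa^2z_{uv}}{q^4}\Big)^n .
\end{equation}
\emph{The equation $r_1=r_0^2$ has exactly one solution $\fthn$ in $(0,1]$, and $\fth<\fthn<1$. One entangling layer improves on local twirling if and only if $f>\fthn$, whatever the size of $A$.}
\medskip

The proof is in Appendix~\ref{app:renyi}. Equations~\eqref{eq:fth} and~\eqref{eq:r} agree with the expressions of Ref.~\cite{RBA}, so they give the thresholds tabulated there.

\paragraph{\textbf{A bound $\tmax$ in closed form.}}
Suppose that $\fth<f<1$, so that $\kappa<q+1<q^2$. Since $x_t$ decreases to $q^{-2}$, eventually $\kappa x_t<1$. From then on, Eqs.~\eqref{eq:N01} and~\eqref{eq:key} give $N_t(P)>N_1(P)$ for every $P\ne I$. Solving $\kappa x_t<1$ for $t$ and using Eq.~\eqref{eq:O} proves the last result.

\medskip\noindent\textbf{(iv)} \emph{For $\fth<f<1$, let}
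\begin{equation}\label{eq:tmax}
\tmax=\left\lfloor\frac{1}{2\ln(1/f)}\,\ln\frac{(q-1)\kappa}{q^2-\kappa}\right\rfloor .
\end{equation}
\emph{If $t>\tmax$, then $\|O\|_t>\|O\|_1$ for every $O$ that is not a multiple of the identity. The optimal depth for any observable or R\'enyi entropy is thus at most $\tmax$, independently of its support and of $L$.}
\medskip

For $f\le\fth$ we may take $\tmax=0$, by (ii). Table~\ref{tab} lists some values.

\begin{table}[h]
\begin{tabular}{|c|c|c|c|c|}
\hline
 & $\fth$ & $\tmax(0.95)$ & $\tmax(0.97)$ & $\tmax(0.99)$\\
\hline
$q=2$ & 0.915 & 3 & 5 & 13\\
$q=3$ & 0.935 & 1 & 2 & 5\\
$q=4$ & 0.948 & 1 & 1 & 3\\
$q=5$ & 0.957 & 0 & 1 & 2\\
\hline
\end{tabular}
\caption{The threshold for arbitrary operators, and the depth bound at three values of $f$.}
\label{tab}
\end{table}

The R\'enyi threshold is defined by the crossing of depths $0$ and $1$, here as in Ref.~\cite{RBA}. If $\tmax(\fthn)=1$, it is a threshold against all depths, because lowering $f$ can only raise $N_t$. Substitution shows that this covers the rows $q=4,5,6$ of Table~I of Ref.~\cite{RBA}. The same reading is false in general. For $q=2$ and $n=3$, depth two beats local twirling slightly below the crossing (Appendix~\ref{app:ex}).

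\paragraph{\textbf{Summary and Discussion.}}
We have derived the noisy shadow norm and both families of thresholds, shown that $\fth$ is a threshold against every depth, and bounded the optimal depth for all operators at once. The proofs hold for every integer $q\ge2$. The proof of Eq.~\eqref{eq:key} uses only that each layer pairs up all the sites, so (iv) also holds in higher dimensions and with long-range gates.

We have not proved the numerical and mean-field estimates of Ref.~\cite{RBA}, and Eq.~\eqref{eq:tmax} is weaker than they are. For qubits at $f=0.99$ the MPS estimate is $3$, against our $13$. As $f\to1$, the mean-field estimate grows like $\ln[1/(1-f)]$, while our bound grows like $1/(1-f)$. A proof of the logarithmic law would require comparison with a depth that itself grows as the noise weakens.

\appendix

\section{Eigenvalues and second moments}\label{app:norm}

\emph{One layer.} The gates of a layer split the sites into blocks. For a set $J$ of blocks, let $H_J$ be the span of the Pauli operators that differ from the identity on exactly those blocks. Under conjugation by the product of the unitary groups of the blocks, the spaces $H_J$ are irreducible and pairwise inequivalent. Let $\mathcal U$ denote conjugation by the layer, and let $\Phi$ be any linear map on operators. By the $2$-design property, $\E[\mathcal U^{-1}\Phi\,\mathcal U]$ equals its Haar average. By Schur's lemma it acts on $H_J$ as a scalar, namely the mean of the diagonal Pauli entries of $\Phi$ on $H_J$.

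\emph{Eigenvalues.} Let $\Delta$ be dephasing in the measurement basis and let $\mathcal E=\varepsilon^{\otimes L}$. Then
\begin{equation}
\mathcal M=\E\big[\,\mathcal U_0^{-1}\cdots\mathcal U_t^{-1}\;\mathcal U_0'^{-1}\Delta\,\mathcal U_0'\;\mathcal E\,\mathcal U_t\cdots\mathcal E\,\mathcal U_0\big]
\end{equation}
is a nest of such averages, which we evaluate from the inside. Of the $q^2-1$ non-identity Pauli operators on a site, $\Delta$ keeps $q-1$ and kills the rest. The innermost average therefore has eigenvalue $(q+1)^{-|w|}$ on support $w$. This also settles $t=0$.

Suppose next that $\Phi(P)=h(\supp P)P$ for all $P$. The diagonal entry of $\Phi\mathcal E$ at $P=\bigotimes_iP_i$ is $h(\supp P)\prod_if_{P_i}$, where $f_I=1$. Its mean over the operators with support $w$ is $f^{|w|}h(w)$. Hence the average over a layer of bricks replaces $h$ by $T(f^{|\cdot|}h)$, where $T$ is the expectation over the corresponding step of the support chain. The last average, over $U_0$, replaces $h$ by $f^{|\cdot|}h$. The result is Eq.~\eqref{eq:beta}.

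\emph{Second moments.} Let $\varepsilon$ be unital and let the input be maximally mixed. Then $b$ is uniform and independent of $U$. Writing $\mathcal M_{\rm ideal}$ for the noiseless shadow channel, we have for Pauli operators $P,Q$
\begin{equation}\label{eq:orth}
\E\big[\overline{\Tr(P\sigma)}\,\Tr(Q\sigma)\big]=q^{-L}\Tr[P^\dagger\mathcal M_{\rm ideal}(Q)]=\delta_{PQ}\,\beta_t(\supp P;1).
\end{equation}
The estimator of $P$ is $\Tr(P\sigma)/\beta_t(\supp P;f)$, and different runs are independent. This gives Eqs.~\eqref{eq:N} and~\eqref{eq:O}.

For non-unital noise and Pauli-invariant gates, choose an independent uniform Pauli operator $R$ at each noise layer. Multiply the preceding layer by $R$ on the left and the following layer by $R^\dagger$ on the right. Neither the law of the gates nor their product $U$ changes. Averaging over $R$ makes the noise diagonal in the Pauli basis, hence unital, so Eq.~\eqref{eq:orth} still holds. Gates from $3$-designs can first be replaced by Haar gates, since the left side of Eq.~\eqref{eq:orth} involves only their third moments.

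Finally, the second moment for $P$ does not depend on the input~\cite{Ippoliti}. For a Pauli operator $R$, the substitution $U_0\to U_0R$ preserves $|\Tr(P\sigma)|$ and turns $\rho$ into $R\rho R^\dagger$, whose mean over $R$ is maximally mixed. This proves (i).

\section{Lower bound at arbitrary depth}\label{app:lower}

Put $g=f^2$. The Cauchy--Schwarz inequality in Eq.~\eqref{eq:beta} gives $\beta_t(w;f)^2\le\beta_t(w;1)\,\beta_t(w;g)$. Hence
\begin{equation}\label{eq:CS}
N_t(P)\ge\frac1{g^k\,h_t(w)},\qquad
h_t(w)=\E\big[g^{|w_1|+\dots+|w_t|}(q+1)^{-|w_t|}\;\big|\;w_0=w\big].
\end{equation}
We must show that $h_t(w)\le x_t^{2m}$. For a function $h$ of supports and a set $B$ of sites, let $\langle h\rangle_B$ be the mean of $h(\supp Q)$ over all $q^{2|B|}$ Pauli operators $Q$ on $B$, the identity included.

\emph{Passing to a random operator.} Draw in advance the subset that each brick will contribute if it is met. This is the usual monotone coupling~\cite{Liggett}: a larger initial support stays larger at all times. So $h_t$ cannot increase when its argument grows. Let $B$ be the union of the $m$ first-layer bricks met by $w$. Since $w$ and $B$ meet the same bricks,
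\begin{equation}\label{eq:mono}
h_t(w)=h_t(B)\le\langle h_t\rangle_B .
\end{equation}

\emph{Following the random operator.} Call $h$ \emph{$x$-bounded} if $\langle h\rangle_B\le x^{|B|}$ for every set $B$. The function $(q+1)^{-|w|}$ is $(1/q)$-bounded, because its mean on one site is $[1+(q-1)]/q^2$. We obtain $h_t$ from it by multiplying by $g^{|w|}$ and applying $T$, $t$ times in turn. Suppose that $h$ is $x$-bounded, with $q^{-2}\le x\le1$.

For the noise, write the factor on site $i$ as $g+(1-g)\mathbf 1[Q_i=I]$ and expand:
\begin{equation}
\langle g^{|\cdot|}h\rangle_B=\sum_{C\subseteq B}g^{|C|}\Big(\frac{1-g}{q^2}\Big)^{|B\setminus C|}\langle h\rangle_C\le\Big(gx+\frac{1-g}{q^2}\Big)^{|B|}.
\end{equation}
Thus noise multiplies $x-q^{-2}$ by $g$.

For the gates, realize $T$ by replacing the factor of $Q$ on each brick, unless it is the identity, by a uniformly random non-identity one. On a brick inside or outside $B$ this does not change the law of $Q$. On a brick with one site in $B$, the result is the identity with probability $q^{-2}=a+(1-a)q^{-4}$, and all other values are equally likely. The same law results from removing the brick from $B$ with probability $a$ and including all of it otherwise. So $\langle Th\rangle_B=\E\langle h\rangle_{B'}\le\E\,x^{|B'|}$, where $B'$ is obtained by making these choices independently. Each such brick contributes the factor
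\begin{equation}
a+(1-a)x^2=x-a(1-x)(q^2x-1)\le x .
\end{equation}
Thus $Th$ is again $x$-bounded.

It follows that $h_t$ is bounded with $x=q^{-2}+g^t(q^{-1}-q^{-2})=x_t$. With Eqs.~\eqref{eq:CS} and~\eqref{eq:mono}, this proves Eq.~\eqref{eq:key}.

\section{Threshold for arbitrary operators}\label{app:th}

If $f>\fth$, then $\kappa<(q+1)f^2$, and a Pauli operator that fills one brick has $N_1<N_0$.

Now let $f\le\fth$. Since $\kappa>1$ and $2m\ge k$, we have $N_1\ge(\kappa/f^2)^k\ge N_0$. For $t\ge2$, Eq.~\eqref{eq:key} gives $N_t\ge(gx_t)^{-k}$, with $g=f^2$. It is therefore enough that
\begin{equation}\label{eq:check}
g\cdot\frac{1+(q-1)g^t}{q}\le1-\eta,\qquad\eta=\frac1{q+1}.
\end{equation}
The left side increases with $g$ and decreases with $t$.

For $q\ge4$, Eq.~\eqref{eq:fth} gives $(q+1)g^2\le\sqrt{q^2+1}\le q+\frac18$, so $g^2\le1-\frac78\eta$. The left side of Eq.~\eqref{eq:check} is then at most $(1-\frac7{16}\eta)(1-\frac{21}{32}\eta)$, which is below $1-\eta$ because $\eta\le\frac15$. For $q=3$, Eq.~\eqref{eq:fth} gives $g<\frac78$, and $g(1+2g^2)<2.22<\frac94$. For $q=2$ it gives $g<0.838$, and $g(1+g^3)<1.332<\frac43$ settles $t\ge3$.

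Only $q=t=2$ remains. We use a transfer matrix, as Ref.~\cite{Arienzo} does for two noiseless layers. Summing over the occupation numbers of $w_1$ around the ring gives
\begin{equation}\label{eq:transfer}
h_2(w)=\Tr\prod_{j=1}^{L/2}K_jW,\qquad
K=\frac g5\begin{pmatrix}0&1\\1&3g\end{pmatrix},\qquad
W=\begin{pmatrix}1&y\\y&y\end{pmatrix},\qquad y=\frac{g(2+g)}{15}.
\end{equation}
Here $K_j=K$ if the $j^{\text{th}}$ first-layer brick meets $w$, and $K_j=\operatorname{diag}(1,0)$ otherwise. The matrix $W$ describes a second-layer brick, by Eq.~\eqref{eq:y}, and is positive definite. The trace of a product of two or more matrices is at most the product of their Frobenius norms. The symmetric matrix $W^{1/2}K_jW^{1/2}$ has Frobenius norm $1$ for a brick that is not met. For a brick that is met the norm is $\sqrt{\tau^2+2d}$, where
\begin{equation}\label{eq:taud}
\tau=\Tr KW=\frac{g(2+3g)y}{5},\qquad d=-\det KW=\frac{g^2y(1-y)}{25}.
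\end{equation}
For $g\le0.838$ we have $\tau<0.12$ and $d<0.004$, so $h_2(w)\le0.15^m\le0.15^{k/2}$. Since $0.838\sqrt{0.15}<\frac13$, Eq.~\eqref{eq:CS} gives $N_2\ge3^k$. This proves (ii).

\section{R\'enyi norms by Fourier transform}\label{app:renyi}

The Pauli operators on $A$ modulo phase form an abelian group $\Gamma$ of order $q^{2|A|}$. The coefficient of $P_1\otimes\dots\otimes P_n$ in $S$ is $q^{-n|A|}$ times the trace of the product of the $P_j^\dagger$ in cyclic order. Its squared modulus is $|\Gamma|^{1-n}$ if $P_1\cdots P_n\propto I$, and zero otherwise. By Eq.~\eqref{eq:O} and the orthogonality of the characters $\chi$ of $\Gamma$,
\begin{equation}\label{eq:fourier}
\|S\|_t^2=|\Gamma|^{1-n}\sum_{P_1\cdots P_n\propto I}\ \prod_jN_t(P_j)
=\sum_\chi\Big(\frac1{|\Gamma|}\sum_P\chi(P)N_t(P)\Big)^n .
\end{equation}
By Eq.~\eqref{eq:N01}, the right side factorizes over sites at $t=0$ and over bricks at $t=1$. On one site, $u=\sum_{P\ne I}\chi(P)$ equals $q^2-1$ for the trivial character and $-1$ for each of the others. The sum over $P$ is thus $1+(q+1)u$ on a site at $t=0$, and $1+\kappa^2z_{uv}$ on a brick at $t=1$. This is Eq.~\eqref{eq:r}.

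To locate the crossing, take $A$ to be one brick. The middle expression in Eq.~\eqref{eq:fourier} shows that $r_1$ is continuous and strictly decreasing in $f$. At $f=\fth$ we have $N_1\ge N_0$, strictly for weight one, so $r_1>r_0^2$. At $f=1$ we have $N_1\le q^2+1$, so $r_1\le(q^2+1)^n$. On the other hand,
\begin{equation}
r_0=\Big(q+1-\frac1q\Big)^n\Big[1+\frac{(-1)^n(q^2-1)}{(q^2+q-1)^n}\Big]\ge\Big(q+\frac12\Big)^n(1-q^{-4}),
\end{equation}
so $r_0^2\ge[(q^2+2)(1-q^{-4})]^n>(q^2+1)^n$. This proves (iii).

\section{Limits of the statements}\label{app:ex}

The following examples are not used in the proofs. They rule out three stronger readings of the results. In all of them $q=2$ and the single-qubit gates are uniform Clifford gates.

\emph{Equation~\eqref{eq:O} is not the second moment in every state.} Take $t=0$, $O=Z_1+Z_2$ and the state $\ket{0\cdots0}$. The estimators of $Z_1$ and $Z_2$ are independent, each with mean $1$ and second moment $3$. Hence $\E|\hat o|^2=8$, whereas Eq.~\eqref{eq:O} equals $6$.

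\emph{Non-unital noise needs more than a $2$-design.} Take $t=1$, amplitude damping of strength $0<\gamma<1$, and $P=Z_1$. Let $G(V)$ be the mean of $|\Tr P\sigma|^2$ given the gate $V$ on the brick $\{1,2\}$. Consider $V_\theta=X_2e^{i\theta\,\mathrm{SWAP}/2}X_2$. For $Q=X,Y,Z$, it conjugates $Q_1$ into $\cos^2\frac\theta2\,Q_1\pm\sin^2\frac\theta2\,Q_2$, with the plus sign only for $X$, together with two-site terms that contain no $Q$. Of all these terms, only $Q_1$ and $Q_2$ can be read in the same product basis. Up to a trigonometric polynomial of degree two, $G(V_\theta)$ therefore equals
\begin{equation}
\frac{\sin^2\theta}{54}\,\langle X_1X_2-Y_1Y_2-Z_1Z_2\rangle
=\frac{\sin^2\theta}{54}\,\big[\text{const}-2\gamma^2(1-\gamma)\cos\theta\big],
\end{equation}
where the expectation is in the state $\varepsilon^{\otimes2}(V_\theta\,\varepsilon^{\otimes2}(I/4)V_\theta^\dagger)$. The harmonic $\cos3\theta$ is present, so $G$ is not a polynomial of degree $(2,2)$ in $(V,\bar V)$. Let $G_\perp\ne0$ be its component orthogonal to those polynomials under Haar measure. For small $\delta>0$, the density $1+\delta G_\perp$ defines a $2$-design. It shifts $\E\,G$ from its Haar value by $\delta\|G_\perp\|_2^2$ and leaves $\mathcal M$ unchanged, so Eq.~\eqref{eq:N} fails.

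\emph{Depth two can win below $\fthn$.} Take $n=3$ and $f=0.956$. Equation~\eqref{eq:r} gives $r_0^2=232.5625$ and $r_1>234$, so $f<f_{\text{th},3}$. Let $A$ be an interval of bricks shorter than the ring. Use Eqs.~\eqref{eq:transfer} and~\eqref{eq:taud} with $g$ replaced by $p\in\{1,f\}$. Then $\beta_2(w;p)$ is $p^k$ times a factor $\lambda_\ell(p)=[W(KW)^\ell]_{00}$ for each maximal run of $\ell$ bricks met by $w$. By the Cayley--Hamilton theorem, $\lambda_{\ell+1}=\tau\lambda_\ell+d\lambda_{\ell-1}$. The values, truncated in the second row, are
\begin{equation*}
\begin{array}{c|ccccc}
p&\tau&d&\lambda_1&\lambda_2&\lambda_3\\\hline
1&0.2&0.0064&0.104&0.0272&0.0061056\\
f&0.1753515&0.0055897&0.091505&0.021635&0.004305
\end{array}
\end{equation*}
Induction from $\ell=2,3$ gives $\lambda_\ell(1)\le0.53\,(0.2281)^\ell$ and $\lambda_\ell(f)\ge0.51\,(0.2029)^\ell$ for $\ell\ge2$. Checking $\ell=1$ directly, we obtain $\lambda_\ell(1)/\lambda_\ell(f)^2\le2.25\,(5.541)^\ell$ for all $\ell\ge1$.

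The number of runs exceeds the number of empty bricks of $A$ by at most one. Every $P$ on $A$ therefore satisfies
\begin{equation}
N_2(P)\le f^{-2k}\,(5.541)^m\,(2.25)^{1+|A|/2-m}.
\end{equation}
Insert this bound in the middle expression of Eq.~\eqref{eq:fourier} and transform as before:
\begin{equation}
\|S\|_2^2\le(2.25)^3\,r^{|A|/2},\qquad r=\sum_{u,v}\Big(\frac{2.25+5.541\,z_{uv}}{16}\Big)^3<232.2<r_0^2 .
\end{equation}
Hence $\|S\|_2<\|S\|_0<\|S\|_1$ for all sufficiently long intervals $A$.

\end{document}
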